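# Among regular integral penalties, only Bregman distances make nonstationary iterated Tikhonov regularization converge for all linear problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jin and Stals carried nonstationary iterated Tikhonov regularization over to Banach spaces by penalizing each step with a Bregman distance. We show that this choice is forced within a large class of penalties. On $L^p([0,1];V)$, with $1<p<\infty$ and $V$ a separable Banach space, consider the penalty $\int_0^1 d(x(t),x_{n-1}(t))\,dt$. The integrand is assumed to be convex and continuously differentiable in its first argument, to have $p$-growth, and to behave like a power of the increment near one point of the diagonal. Suppose $d$ is not a Bregman distance. Then for every geometrically decreasing parameter sequence we construct an injective compact operator into a Hilbert space, a solution and an initial guess for which the exact-data iterates keep a constant positive distance from the solution. No stopping rule can repair this. Under additional reflexivity, coercivity and convexity assumptions, it follows that the method regularizes all linear problems if and only if $d$ is a Bregman distance.

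## 1. Introduction

Let $A:\mathcal X\to\mathcal Y$ be a bounded linear map between real Banach spaces. We wish to solve

$$Ax=y \tag{1.1}$$

for some $y$ in the range of $A$, knowing only an element $y^\delta$ with

$$\|y^\delta-y\|\le\delta. \tag{1.2}$$

If the range is not closed, the problem is ill-posed and has to be regularized. Nonstationary iterated Tikhonov regularization starts from a guess $x_0^\delta=x_0$ and computes

$$x_n^\delta\in\arg\min_{x\in\mathcal X}\Big\{\frac1r\|Ax-y^\delta\|^r+\alpha_nD(x,x_{n-1}^\delta)\Big\}. \tag{1.3}$$

Here $1\le r<\infty$, the penalty $D$ measures the size of a step, and the parameters $\alpha_n>0$ usually decrease geometrically. In Hilbert spaces one takes $r=2$ and $D(x,z)=\frac12\|x-z\|^2$, and the method is well understood [8].

In a Banach space one must first decide what $D$ should be. Jin and Stals [9] pointed to the obvious candidate $\frac1p\|x-z\|^p$ and set it aside as hard to analyse. They used the Bregman distance of $\frac1p\|\cdot\|^p$ instead. For uniformly convex and uniformly smooth $\mathcal X$, they proved that the discrepancy principle then gives a regularization method for every $\mathcal Y$, $A$ and $x_0$. Bregman distances also underlie the related methods in [5, 10, 12, 14]. This leaves open whether they are needed by the method or only by its proof.

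Three lines of earlier work bear on this question. First, with a norm of the increment as penalty, (1.3) is the multiscale decomposition method of [17, 13]. Kindermann, Resmerita and Wolf [11] drew attention to the lack of convergence results for its iterates. Rebegoldi and Rondi [15, 16] then gave counterexamples for a weighted $\ell^1$ norm and for one-dimensional total variation. These are the results closest to ours. They concern particular nonsmooth penalties.

Second, Auslender and Teboulle [1] developed a theory of general proximal distances. It rests on an auxiliary function $H$ with

$$\langle\nabla_1D(x,z),c-x\rangle\le H(c,z)-H(c,x).$$

If $c$ ranges over a whole vector space, summing this inequality around a triangle shows that $D$ is a Bregman distance (see lemma 2.1). This limits one technique of proof, but it says nothing about the iteration itself.

Third, Bregman distances have been characterized by exact identities. Csiszár [4] used the transitivity of projections in finite dimensions, together with regularity and locality axioms. Banerjee, Guo and Wang [2] used the optimality of conditional means.

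We show that convergence alone characterizes them. We work in $\mathcal X=L^p([0,1];V)$ with

$$D(x,z)=\int_0^1d(x(t),z(t))\,dt, \tag{1.4}$$

where $d$ satisfies the convexity, growth and local regularity conditions (D1) and (D2) of section 2. Suppose that $d$ is not a Bregman distance, and fix any $r$ and any geometrically decreasing $\{\alpha_n\}$. Theorem 3.4 gives an injective compact $A$ with values in a Hilbert space, a solution $x^\dagger$ and a guess $x_0$ such that, with exact data,

$$\|Ax_n-y\|^r=C\alpha_n\quad\text{and}\quad\|x_n-x^\dagger\|=\|x_0-x^\dagger\|>0\qquad\text{for all }n\ge1 .$$

Under a further condition (D3), which makes every step well posed, we obtain a converse to the theorem of Jin and Stals: its conclusion holds for (1.4) exactly when $d$ is a Bregman distance (theorem 3.5). The deviation from a Bregman distance may be arbitrarily small and compactly supported.

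The proof prescribes the iterates first and builds the operator afterwards, a strategy familiar from the study of GMRES [7]. Our iterates form a stationary random sequence on $[0,1]$. One part of this sequence circulates around a triangle on which the Bregman property fails. A second, Gaussian part is tuned so that the optimality conditions of all steps hold exactly for a single operator.

Section 2 contains the assumptions and three auxiliary facts. In section 3 we prove both directions of the characterization. Section 4 applies it to several natural penalties, and section 5 lists some questions that remain.

## 2. Preliminaries on penalties and stationary sequences

Throughout, $V$ is a real separable Banach space, $1<p<\infty$ and $\mathcal X=L^p([0,1];V)$. The case $V=\mathbb R$ already contains all the difficulties. The penalty is (1.4), and we use the following conditions.

**(D1)** The function $d:V\times V\to[0,\infty)$ is continuous and $d(z,z)=0$. Each $d(\cdot,z)$ is convex and Gâteaux differentiable. Its derivative $b=\nabla_1d:V\times V\to V^*$ is continuous, and
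$$\|b(x,z)\|\le C(1+\|x\|+\|z\|)^{p-1}.$$

**(D2)** There are $z_*,v\in V$ and $\kappa,a>0$ such that, as $(t,t')\to(0,0)$,
$$\langle b(z_*+tv,z_*+t'v),v\rangle=\kappa|t-t'|^a\operatorname{sign}(t-t')+o\big((|t|+|t'|)^a\big).$$

**(D3)** The space $V$ is reflexive, each $d(\cdot,z)$ is strictly convex, and $d(x,z)\ge c\|x\|^p-C(1+\|z\|^p)$ with $c>0$. For fixed $z$, $d(x_k,z)\to0$ implies $x_k\to z$.

Under (D1) we have $b(z,z)=0$, and $D(\cdot,z)$ is a finite convex functional with Gâteaux derivative $b(x(\cdot),z(\cdot))$. Condition (D2) concerns one point and one direction. It holds with $a=1$ if $d$ is $C^2$ near some $(z_*,z_*)$ and its second derivative in the first variable is nonzero there. Condition (D3) is needed only for the positive results. Its last requirement follows from the others when $\dim V<\infty$.

We call $d$ a *Bregman distance* if

$$d(x,z)=f(x)-f(z)-\langle f'(z),x-z\rangle$$

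for a differentiable convex function $f$. The following test is elementary.

**Lemma 2.1.** *Under (D1), $d$ is a Bregman distance if and only if*

$$b(z_1,z_0)+b(z_2,z_1)+b(z_0,z_2)=0\qquad\text{for all }z_0,z_1,z_2\in V. \tag{2.1}$$

**Proof.** For a Bregman distance we have $b(x,z)=f'(x)-f'(z)$, which gives (2.1). Conversely, (2.1) with two equal points gives $b(x,z)=-b(z,x)$. The triple $(z,x,0)$ then gives $b(x,z)=b(x,0)-b(z,0)$. Put $f=d(\cdot,0)$. The functions $d(\cdot,z)$ and $f-f(z)-\langle f'(z),\cdot-z\rangle$ have the same derivative and vanish at $z$, so they coincide. $\square$

For a strictly stationary $V$-valued random sequence $P=(P_n)_{n\in\mathbb Z}$ with finite $p$th moment, we define

$$c_P(j)=\mathbb E\big\langle b(P_0,P_{-1}),\,P_j-\mathbb EP_0\big\rangle,\qquad j\in\mathbb Z. \tag{2.2}$$

For an even summable sequence $K$ we write $\widehat K(\omega)=\sum_jK(j)\omega^j$, where $\omega$ lies on the unit circle $\mathbb T$. If $\widehat K>0$ on $\mathbb T$, the Toeplitz matrix $(K(m-n))$ is bounded, positive and invertible on both $\ell^2(\mathbb Z)$ and $\ell^2(\mathbb N)$. In that case $|K(1)|<K(0)$, and $K$ is the covariance of a centred stationary Gaussian sequence.

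The next lemma is a two-variable form of Bussgang's identity [3].

**Lemma 2.2.** *Assume (D1) and (D2). Let $(\zeta_n)$ be a centred stationary real Gaussian sequence with summable covariance $K$, where $\widehat K>0$. For $0<\sigma\le1$ put $P'_n=z_*+\sigma\zeta_nv$. Then*

$$c_{P'}(j)=\sigma^{1+a}\big(B_1K(j)-B_2K(j+1)\big),\qquad j\in\mathbb Z. \tag{2.3}$$

*The numbers $B_1,B_2$ depend only on $(\sigma,K(0),K(1))$. They extend to continuous functions on $\{0\le\sigma\le1,\ |K(1)|<K(0)\}$, and $B_1=B_2>0$ when $\sigma=0$.*

**Proof.** Set

$$\Phi_\sigma(t,t')=\sigma^{-a}\langle b(z_*+\sigma tv,z_*+\sigma t'v),v\rangle,\qquad\Phi_0(t,t')=\kappa|t-t'|^a\operatorname{sign}(t-t').$$

By (D2), $\Phi$ is jointly continuous on $[0,1]\times\mathbb R^2$. Using (D2) when $\sigma(|t|+|t'|)$ is small and (D1) otherwise, we find

$$|\Phi_\sigma(t,t')|\le C(1+|t|+|t'|)^{\max(a,p-1)}$$

uniformly in $\sigma$.

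Let $B_1\zeta_0-B_2\zeta_{-1}$ be the orthogonal projection of $\Phi_\sigma(\zeta_0,\zeta_{-1})$ onto the span of $\zeta_0$ and $\zeta_{-1}$. Because the sequence is Gaussian, $\mathbb E[\zeta_j\mid\zeta_0,\zeta_{-1}]$ belongs to this span. Hence

$$\mathbb E[\Phi_\sigma(\zeta_0,\zeta_{-1})\zeta_j]=\mathbb E[(B_1\zeta_0-B_2\zeta_{-1})\zeta_j],$$

which is (2.3).

Continuity follows by dominated convergence, after writing $(\zeta_0,\zeta_{-1})$ as the square root of its covariance matrix applied to a standard normal vector. Finally, $\zeta_0+\zeta_{-1}$ is independent of $\zeta_0-\zeta_{-1}$. The projection of $\Phi_0(\zeta_0,\zeta_{-1})$ is therefore a positive multiple of $\zeta_0-\zeta_{-1}$. $\square$

Our last preliminary comes from the classical quadratic method for one scalar equation, run over all integer times.

**Lemma 2.3.** *For each $0<q<1$ there is a sequence $w_*(j)\in[0,2]$, $j\ge0$, with the following properties.*

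(a) *$w_*(j)=2-q^{j-1}w_*(j-1)$ for $j\ge1$.*

(b) *The sequence $g_*(j)=q^{|j|/2}w_*(|j|)$ satisfies $\widehat g_*>0$ on $\mathbb T$.*

(c) *The sequence $Q(j)=\sum_{i\ge|j|}q^iw_*(i)$ satisfies $|1-\omega|^2\widehat Q(\omega)<2$ on $\mathbb T$.*

**Proof.** Put $\gamma=q^{1/4}$ and, for $i\in\mathbb Z$,

$$\rho_i=\prod_{k\le i}(1+\gamma q^{-k})^{-1},\qquad u_i=\rho_{i-1}-\rho_i=\gamma q^{-i}\rho_i .$$

Then $u_i>0$, $\sum_iu_i=1$ and $\rho_i=\sum_{k>i}u_k$. The series $U(z)=\sum_iu_iz^i$ converges for complex $z$ with $|z|>q$.

We first locate the zeros of $U$. From $\gamma u_i=q^{i-1}u_{i-1}-q^iu_i$ we get $\gamma U(z)=(z-1)U(qz)$ for $|z|>1$. The function

$$F(z)=U(z)\prod_{k\ge1}(1-q^k/z)$$

therefore satisfies $\gamma F(z)=zF(qz)$. Its Laurent coefficients are thus $F_i=F_0\gamma^{-i}q^{i(i-1)/2}$, and $F_0\ne0$ because $U(1)=1$. Jacobi's triple product [6, section 1.6] states that

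$$\sum_{i\in\mathbb Z}q^{i(i-1)/2}z^i=\prod_{k\ge1}(1-q^k)(1+q^{k-1}z)(1+q^k/z),\qquad z\neq0 .$$

So every zero of $U$ has the form $-q^{k+1/4}$ with $k\in\mathbb Z$. In particular, $U$ has no zero of modulus $1$ or $\sqrt q$.

Now let $\pi_j=\sum_iu_iu_{i+j}$. This is an even probability distribution with $\widehat\pi=|U|^2$. Define

$$M(j)=2\sum_{k>j}\pi_k=2\sum_iu_i\rho_{i+j}=2\gamma\sum_iq^{-i}\rho_i\rho_{i+j},\qquad w_*(j)=M(-j).$$

The first expression gives $M(-j)+M(j-1)=2$, and the last gives $M(j)=q^jM(-j)$. Together these prove (a).

The last expression also shows that $g_*$ is $2\gamma$ times the autocorrelation of the sequence $q^{-i/2}\rho_i=\gamma^{-1}q^{i/2}u_i$. Hence $\widehat g_*(\omega)=2\gamma^{-1}|U(\sqrt q\,\omega)|^2>0$, which is (b).

Finally, $Q(j)=\sum_{i\ge|j|}M(i)$. For $j\ge1$, the $j$th Fourier coefficient of $|1-\omega|^2\widehat Q(\omega)$ is $M(j)-M(j-1)=-2\pi_j$. For $j=0$ it is $2M(0)=2-2\pi_0$. Thus $|1-\omega|^2\widehat Q(\omega)=2-2|U(\omega)|^2<2$. $\square$

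## 3. The method and the analysis of its convergence

We now study (1.3) with the penalty (1.4). Under (D1) and (D3), the space $\mathcal X$ is reflexive and the functional in (1.3) is continuous, strictly convex and coercive. Each step then has exactly one solution.

As in [9], the positive results concern parameters with

$$\sum_{n\ge1}\alpha_n^{-1}=\infty,\qquad\alpha_n\le c_0\alpha_{n+1}\quad\text{for some }c_0>0, \tag{3.1}$$

and the discrepancy principle

$$n_\delta=\min\{n\ge0:\|Ax_n^\delta-y^\delta\|\le\tau\delta\},\qquad\tau>1. \tag{3.2}$$

We begin with sufficiency. This direction is essentially known [5, 9, 10], and the proof starts from the estimate of [9, lemma 3.2]. We include it because our assumptions differ slightly from the published ones.

**Lemma 3.1.** *Let $d$ be a Bregman distance satisfying (D1) and (D3). Let $\mathcal Y$ be any Banach space, let (1.1) be solvable, and assume (3.1). Then $n_\delta<\infty$. As $\delta\to0$, $x^\delta_{n_\delta}$ converges in norm to the solution $x^\dagger$ that minimizes $D(\cdot,x_0)$.*

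**Proof.** The penalty $D$ is the Bregman distance of $F=D(\cdot,0)$. Write $N=n_\delta$ and

$$R_n=\|Ax_n^\delta-y^\delta\|,\qquad\Delta_n=D(x^\dagger,x_n^\delta),\qquad H_n=\Delta_n+D(x_n^\delta,x^\dagger).$$

The residuals $R_n$ are nonincreasing. The optimality condition provides $\xi_n\in\mathcal Y^*$ with

$$\alpha_n\big(F'(x_n^\delta)-F'(x_{n-1}^\delta)\big)=A^*\xi_n,\qquad\|\xi_n\|\le R_n^{r-1},\qquad\langle\xi_n,y^\delta-Ax_n^\delta\rangle=R_n^r,$$

where $0^0=1$. The three-point identity for $D$ gives $\Delta_n-\Delta_{n-1}\le-\alpha_n^{-1}R_n^{r-1}(R_n-\delta)$. Hence

$$\frac{R_n^r}{\alpha_n}\le\frac{\tau}{\tau-1}(\Delta_{n-1}-\Delta_n),\qquad1\le n<N. \tag{3.3}$$

By (3.1), this forces $N<\infty$.

The functional $F'(x^\dagger)-F'(x_0)$ annihilates the null space of $A$, so by reflexivity it lies in the closure of the range of $A^*$. Given $\varepsilon>0$, choose $\xi$ such that $A^*\xi$ approximates it within $\varepsilon$. Coercivity gives $\|x_n^\delta-x^\dagger\|\le C_1(1+H_n)$. Since $H_n=\langle F'(x_n^\delta)-F'(x^\dagger),x_n^\delta-x^\dagger\rangle$, we obtain for $C_1\varepsilon\le\frac12$ that

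$$H_n\le2(R_n+\delta)\Big(\|\xi\|+\sum_{j=1}^n\frac{R_j^{r-1}}{\alpha_j}\Big)+2C_1\varepsilon. \tag{3.4}$$

Consider a sequence of data with $\delta\to0$. If $N$ stays bounded, then (3.4) with $n=N$ gives $H_N\to0$.

Suppose instead that $N\to\infty$. Pass to a subsequence along which $R_n\to\bar R_n$ and $\Delta_n\to\bar\Delta_n$ for every $n$. By (3.3) we have $\sum_j\bar R_j^r/\alpha_j<\infty$, so $\bar R_n$ decreases to zero. Dominated convergence gives $\bar R_n\sum_{j\le n}\bar R_j^{r-1}/\alpha_j\to0$. Thus (3.4) yields $\bar\Delta_n\to0$. For fixed $n$ and $N\ge n+2$, (3.1) and (3.3) give

$$\delta\sum_{j=n+1}^N\frac{R_j^{r-1}}{\alpha_j}\le(1+c_0)\,\delta\sum_{j=n+1}^{N-1}\frac{R_j^{r-1}}{\alpha_j}\le\frac{1+c_0}{\tau-1}\Delta_n .$$

Inserting this in (3.4) at the index $N$ shows that $\limsup H_N\le C\bar\Delta_n+2C_1\varepsilon$. Again $H_N\to0$.

It follows that $D(x_N^\delta,x^\dagger)\to0$. By (D3), $x_N^\delta\to x^\dagger$ in measure and the functions $\|x_N^\delta(\cdot)\|^p$ are uniformly integrable. Vitali's theorem gives convergence in $\mathcal X$. $\square$

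We turn to necessity. To explain the construction, take $r=2$, $\alpha_n=q^n$, a Hilbert space $\mathcal Y$ and exact data. With $e_n=x_n-x^\dagger$, the optimality condition implies

$$-\alpha_n\langle b(x_n,x_{n-1}),e_m\rangle=(Ae_n,Ae_m).$$

The left side must therefore be a Gram matrix. For a stationary sequence with mean $x^\dagger$, this asks that (2.2) have the form $-q^{j/2}g(j)$ with $g$ even and positive definite.

In particular, (2.2) must be negative at $j=0$. For a Bregman distance this is impossible, since the three-point identity gives $c_P(0)=\mathbb E\,d(P_0,P_{-1})\ge0$. The next lemma shows that any failure of (2.1) produces negative values over a long range of $j$.

**Lemma 3.2.** *Assume (D1) and suppose that $d$ is not a Bregman distance. For every $0<\eta<\frac12$ there are $\lambda\in(1-\eta,1)$, $\Lambda>0$ and a finitely valued stationary sequence $P$ such that $S=-c_P/\Lambda$ satisfies*

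$$|S(j)-\lambda^j|\le\eta2^{-j}\quad(j\ge0),\qquad|S(-j)-\lambda^{j-1}|\le\eta\quad(j\ge1). \tag{3.5}$$

*Moreover, there is a constant $C$ such that, for all finitely supported real sequences $(a_n)$,*

$$\mathbb E\Big\|\sum_na_n(P_n-\mathbb EP_0)\Big\|^2\le C\sum_na_n^2. \tag{3.6}$$

**Proof.** Choose $z_0,z_1,z_2$ violating (2.1). Let $(I_n)$ be the stationary walk on $\mathbb Z/3\mathbb Z$ that stays or advances by one, each with probability $\frac12$. Put $Z_n=z_{I_n}$ and $\bar z=\mathbb EZ_0$. Then

$$h:=\mathbb E\,b(Z_0,Z_{-1})=\tfrac16\big(b(z_1,z_0)+b(z_2,z_1)+b(z_0,z_2)\big)\ne0 .$$

The nontrivial eigenvalues of the walk, and of its time reversal, have modulus $\frac12$. Hence

$$\big\|\mathbb E[Z_j\mid I_{-1},I_0]-\bar z\big\|\le C_02^{-|j|},\qquad j\in\mathbb Z, \tag{3.7}$$

where $C_0$ depends only on the three points.

Independently, let $(s_n)$ be the stationary Markov chain on $\{-1,1\}$ that changes sign with probability $(1-\lambda)/2$. For $\ell\in V$ define

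$$P_n=\begin{cases}Z_n,&s_n=1,\\ \bar z+2\ell,&s_n=-1.\end{cases}$$

Its mean is $\bar z+\ell$, and

$$P_n-\mathbb EP_0=\mathbf 1_{\{s_n=1\}}(Z_n-\bar z)-s_n\ell. \tag{3.8}$$

Write $\beta=b(P_0,P_{-1})$, which is a function of $I_{-1},I_0,s_{-1},s_0$. Set

$$\Lambda=\mathbb E[s_0\langle\beta,\ell\rangle],\qquad\Lambda'=\mathbb E[s_{-1}\langle\beta,\ell\rangle].$$

By the Markov property, the second term of (3.8) contributes $-\Lambda\lambda^j$ to $c_P(j)$ for $j\ge0$. For $j\le-1$ it contributes $-\Lambda'\lambda^{|j|-1}$. For the first term we condition on $I_{-1}$, $I_0$ and the whole chain $(s_n)$. By (3.7), its contribution has modulus at most $C_02^{-|j|}\mathbb E\|\beta\|$.

Now keep $\ell$ fixed and let $\lambda\to1$. We have $\beta=b(Z_0,Z_{-1})$ when $s_{-1}=s_0=1$, and $\beta=0$ when $s_{-1}=s_0=-1$. The probability of the remaining event tends to zero. Therefore

$$\Lambda,\Lambda'\to\tfrac12\langle h,\ell\rangle,\qquad\mathbb E\|\beta\|\to\tfrac12\mathbb E\|b(Z_0,Z_{-1})\|.$$

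The last limit does not depend on $\ell$. We obtain (3.5) by first making $\langle h,\ell\rangle$ large and then taking $\lambda$ close to $1$.

The vectors (3.8) lie in a finite-dimensional subspace of $V$. The same conditioning shows that each of their coordinates has covariance $O(\lambda^{|j|})$ at lag $j$. This gives (3.6). $\square$

We next add a Gaussian sequence so that the required symmetry holds exactly at every lag.

**Lemma 3.3.** *Assume (D1) and (D2), suppose that $d$ is not a Bregman distance, and let $0<q<1$. Then there are a sequence $P$ as in lemma 3.2, a sequence $P'$ as in lemma 2.2, numbers $m_1,m_2>0$ and an even summable sequence $g$ with $\widehat g>0$ such that*

$$m_1c_P(j)+m_2c_{P'}(j)=-q^{j/2}g(j),\qquad j\in\mathbb Z. \tag{3.9}$$

**Proof.** Let $S$ and $\lambda$ be given by lemma 3.2, with $\eta$ still to be chosen. Note that $|S(j)|\le2$ for all $j$, and $|S(j)|\le2\lambda^j$ for $j\ge0$.

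For a bounded sequence $w=(w(j))_{j\ge0}$ and $0<\nu<1/\max(\lambda,q)$, define even summable sequences $K$ and $g$ by

$$K(j)=\sum_{i\ge0}\nu^i\big(S(j+i)-q^{j+i}w(j+i)\big),\qquad g(j)=q^{j/2}w(j),\qquad j\ge0. \tag{3.10}$$

We seek the identity

$$K(j)-\nu K(j+1)-S(j)=-q^{j/2}g(j),\qquad j\in\mathbb Z. \tag{3.11}$$

For $j\ge0$ it follows from (3.10). For negative indices it holds provided $w$ solves

$$w(0)=w_*(0),\qquad w(j)=S(-j)-K(j)+\nu K(j-1)\quad(j\ge1). \tag{3.12}$$

We must solve this system with $\widehat g>0$ and $\widehat K>0$, and with $\nu$ equal to the ratio $B_2/B_1$ of lemma 2.2.

*Step 1: the case $\nu=1$.* Here (3.12) is the recursion

$$w(j)=S(-j)+S(j-1)-q^{j-1}w(j-1),\qquad j\ge1. \tag{3.13}$$

Its solution satisfies $|w(1)|\le6$ and $|w(j)|\le4+q|w(j-1)|$ for $j\ge2$. It is therefore bounded independently of $\eta$.

Let $\eta\to0$. By (3.5), $S(j)\to1$ for every $j\in\mathbb Z$. Lemma 2.3(a) then gives $w(j)\to w_*(j)$ for every $j$. By dominated convergence, $g\to g_*$ in $\ell^1(\mathbb Z)$. Lemma 2.3(b) shows that $\widehat g>0$ for small $\eta$.

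For $j\ge0$ we also have

$$K(j)=\frac{\lambda^j}{1-\lambda}-Q(j)+\sum_{i\ge j}\Big[\big(S(i)-\lambda^i\big)-q^i\big(w(i)-w_*(i)\big)\Big].$$

As a sequence in $j$, the last sum tends to zero in $\ell^1$, by (3.5) and dominated convergence. Thus, uniformly on $\mathbb T$,

$$\widehat K(\omega)=\frac{1+\lambda}{|1-\lambda\omega|^2}-\widehat Q(\omega)+o(1).$$

On a sufficiently short fixed arc around $\omega=1$, the first term exceeds $\max|\widehat Q|+1$ for all $\lambda$ close to $1$. Off this arc, $\widehat K$ converges uniformly to $2|1-\omega|^{-2}-\widehat Q(\omega)$, which is bounded away from zero from below by lemma 2.3(c). Hence $\widehat K>0$ for small $\eta$.

We fix such an $\eta$, and with it $P$, $S$, $\lambda$ and $\Lambda$.

*Step 2: $\nu$ close to $1$.* After substitution of (3.10), the system (3.12) takes the form

$$(I+T_\nu)w=f_\nu\qquad\text{in }\ell^\infty .$$

The operator $T_\nu$ and the vector $f_\nu$ are power series in $\nu$, and they converge in norm for $|\nu|\max(\lambda,q)<1$. In particular, they are continuous near $\nu=1$.

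By (3.13), $(T_1w)(0)=0$ and $(T_1w)(j)=q^{j-1}w(j-1)$. Hence $\|T_1^2\|\le q<1$, and $I+T_1$ is invertible. So (3.12) has a solution $w_\nu$ that depends continuously on $\nu$ near $1$. The corresponding sequences $K_\nu$ and $g_\nu$ are continuous in $\ell^1(\mathbb Z)$. There is therefore an interval $J=[1-\varepsilon,1+\varepsilon]$ on which (3.11) holds with $\widehat K_\nu>0$ and $\widehat g_\nu>0$.

*Step 3: choice of $\nu$.* For $\nu\in J$, the pairs $(K_\nu(0),K_\nu(1))$ form a compact subset of $\{|K(1)|<K(0)\}$. By lemma 2.2 we can choose $\sigma>0$ so small that $B_1>0$ for all these pairs and the continuous function

$$\nu\mapsto\frac{B_2(\sigma,K_\nu(0),K_\nu(1))}{B_1(\sigma,K_\nu(0),K_\nu(1))}$$

maps $J$ into itself. Let $\nu$ be a fixed point, and let $P'$ be the sequence of lemma 2.2 with covariance $K_\nu$. Then

$$c_{P'}(j)=\sigma^{1+a}B_1\big(K_\nu(j)-\nu K_\nu(j+1)\big).$$

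Now (3.11) is exactly (3.9), with $m_1=1/\Lambda$ and $m_2=1/(\sigma^{1+a}B_1)$. $\square$

**Theorem 3.4.** *Assume (D1) and (D2), and suppose that $d$ is not a Bregman distance. Let $1\le r<\infty$ and $\alpha_n=\alpha_0\theta^n$, where $\alpha_0>0$ and $0<\theta<1$. Let $\mathcal Y$ contain an isometric copy of $\ell^2$.*

*Then there are an injective compact operator $A:\mathcal X\to\mathcal Y$, elements $x_0,x^\dagger\in\mathcal X$, a constant $G>0$ and a sequence $\{x_n\}$ satisfying (1.3) with the exact data $y=Ax^\dagger$, such that*

$$\|x_n-x^\dagger\|=\|x_0-x^\dagger\|>0,\qquad\|Ax_n-y\|^r=G\alpha_n\qquad(n\ge1). \tag{3.14}$$

*If $r>1$ or (D3) holds, each $x_n$ is the only minimizer in (1.3). Both $x_0$ and $x^\dagger$ can be taken arbitrarily close to any prescribed $\bar x\in\mathcal X$.*

**Proof.** *The iterates.* Apply lemma 3.3 with $q=\theta^{2/r}$. For small $\mu>0$, choose disjoint intervals $\Omega_1,\Omega_2\subset[0,1]$ of lengths $\mu m_1$ and $\mu m_2$. Realize $P$ on $\Omega_1$ and $P'$ on $\Omega_2$, each with normalized Lebesgue measure. Define

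$$x_n=\begin{cases}P_n&\text{on }\Omega_1,\\P'_n&\text{on }\Omega_2,\\\bar x&\text{elsewhere},\end{cases}\qquad\qquad x^\dagger=\begin{cases}\mathbb EP_0&\text{on }\Omega_1,\\z_*&\text{on }\Omega_2,\\\bar x&\text{elsewhere}.\end{cases}$$

As $\mu\to0$, both $x_0$ and $x^\dagger$ tend to $\bar x$ in $\mathcal X$.

Fix $\mu$, and put $e_n=x_n-x^\dagger$ and $b_n=b(x_n,x_{n-1})\in\mathcal X^*$. By stationarity, $\|e_n\|$ is a positive constant and $\{b_n\}$ is bounded. Equation (3.9) says that

$$\langle b_n,e_m\rangle=-\mu q^{(m-n)/2}g(m-n). \tag{3.15}$$

*The operator.* Let $\Gamma=(g(m-n)/g(0))_{n,m\ge1}$. This is a bounded, positive and invertible operator on $\ell^2$. Let $h_n$ and $h_n^*$ be the images of the $n$th unit vector under $\Gamma^{1/2}$ and $\Gamma^{-1/2}$. They form dual Riesz bases, and $(h_n,h_m)=g(m-n)/g(0)$.

Set $G=\mu g(0)$ and $t_n=(G\alpha_n)^{1/r}$, so that $t_m/t_n=q^{(m-n)/2}$. Define

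$$A_1x=-\frac1G\sum_{n\ge1}t_n\langle b_n,x\rangle h_n^* .$$

The series converges in operator norm, so $A_1:\mathcal X\to\ell^2$ is compact. By (3.15), $(A_1e_m,h_n)=t_m(h_m,h_n)$ for all $m,n\ge1$. Hence

$$A_1e_n=t_nh_n,\qquad t_n^{r-1}(h_n,A_1x)=-\alpha_n\langle b_n,x\rangle\qquad(n\ge1,\ x\in\mathcal X). \tag{3.16}$$

Let $E$ be the closed span of $\{e_n:n\ge1\}$. Since $\mathcal X/E$ is separable, there are functionals $\varphi_k$ of norm at most one whose common null space is $E$. Put $A_2x=(2^{-k}\varphi_k(x))_k$ and

$$A=(A_1,A_2):\mathcal X\to\ell^2\oplus_2\ell^2\subset\mathcal Y.$$

This operator is compact, and $Ae_n=(t_nh_n,0)$. Since $\|h_n\|=1$, we have (3.14).

*Injectivity.* Suppose $Ax=0$. Then $x\in E$, so $x$ is the limit in $\mathcal X$ of finite sums $\sum_na_n^{(k)}e_n$. On $\Omega_2$, such sums are centred Gaussian multiples of $v$. Since $\widehat K>0$, it follows that

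$$\Big\|\sum_na_ne_n\Big\|\ge c\Big(\sum_na_n^2\Big)^{1/2}$$

for some $c>0$. The coefficient sequences $a^{(k)}$ therefore converge in $\ell^2$ to some $(a_n)$. By (3.16),

$$0=A_1x=\sum_na_nt_nh_n,$$

so every $a_n$ vanishes. By (3.6) and the boundedness of $\widehat K$, the approximating sums then tend to zero in $L^2([0,1];V)$. Hence $x=0$.

*Optimality.* Let $x\in\mathcal X$ and $n\ge1$. The subgradient inequality for the $r$th power of the Hilbert norm at $Ae_n$, combined with (3.16), gives

$$\frac1r\|Ax-y\|^r\ge\frac1r\|Ax_n-y\|^r-\alpha_n\langle b_n,x-x_n\rangle .$$

Convexity of $D(\cdot,x_{n-1})$ gives

$$\alpha_nD(x,x_{n-1})\ge\alpha_nD(x_n,x_{n-1})+\alpha_n\langle b_n,x-x_n\rangle .$$

Adding these inequalities shows that $x_n$ is a minimizer in (1.3).

If $r>1$, the data term is strictly convex, because $A$ is injective with values in a Hilbert space. Under (D3), the penalty is strictly convex. In either case the minimizer is unique. $\square$

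**Theorem 3.5.** *Assume (D1)–(D3). The following statements about the iteration (1.3) with the penalty (1.4) are equivalent.*

(a) *The integrand $d$ is a Bregman distance.*

(b) *For every Banach space $\mathcal Y$, every solvable equation (1.1), every $x_0$, all $r\ge1$ and $\tau>1$, and every sequence satisfying (3.1), the discrepancy principle terminates and $x_{n_\delta}^\delta$ converges in norm to a solution as $\delta\to0$.*

(c) *There are one exponent $r\ge1$ and one geometrically decreasing sequence $\{\alpha_n\}$ such that, for every injective compact $A:\mathcal X\to\ell^2$ and all $x_0,x^\dagger\in\mathcal X$, the exact-data iterates satisfy $\inf_n\|x_n-x^\dagger\|=0$.*

**Proof.** Lemma 3.1 shows that (a) implies (b). Geometrically decreasing sequences satisfy (3.1), and $y^\delta=y$ is permitted by (1.2), so (b) implies (c). Theorem 3.4 shows that (c) implies (a). $\square$

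**Remark 3.6.** Exact data are admissible at every noise level, so (3.14) defeats every stopping rule, even one that knows $x^\dagger$. The residuals decay geometrically and give no warning. The distribution of $\|x_n(t)-x^\dagger(t)\|$ does not depend on $n$, so no subsequence converges to $x^\dagger$ even in measure. If $V$ is reflexive, the iterates do converge weakly to $x^\dagger$, since they are bounded and $A$ is injective.

**Remark 3.7.** The spaces $C[0,1]$ and $L^s[0,1]$, $1\le s\le\infty$, contain $\ell^2$ isometrically. Theorem 3.4 thus applies to $\mathcal X=L^p[0,1]$, $\mathcal Y=L^r[0,1]$ and $\alpha_n=2^{-n}$, the spaces and parameters used for the experiments in [9].

**Remark 3.8.** Some restriction such as the integral form (1.4) is necessary. Multiplying a Bregman functional $D(x,z)$ by a number in $[1,2]$ that depends on $z\in\mathcal X$ only changes $\alpha_n$ by a bounded factor, and the proof of lemma 3.1 still applies. On the other hand, $V$ may itself be a function space and $d$ a nonlocal penalty on it. Theorem 3.4 then concerns the use of that penalty for time-dependent unknowns.

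## 4. Examples

By lemma 2.1, a single triangle suffices to rule out a penalty. Below, a penalty *fails* if the conclusion of theorem 3.4 holds for it.

**Example 4.1 (functions of the increment).** Let $V=\mathbb R$ and $d(x,z)=\phi(x-z)$, and assume (D1) and (D2). Identity (2.1) says that $\phi'$ is additive. Since $\phi'$ is continuous, it must then be linear. So every nonquadratic $\phi$ in this class fails.

This includes the Huber function. It also includes the scheme set aside in [9], when posed in $L^p[0,1]$ with $\phi(t)=|t|^p/p$ and $p\ne2$. There the triangle $0,1,2$ gives the sum $2-2^{p-1}\ne0$. These penalties are translation invariant, so we may arrange $x_0=0$.

For a separable uniformly smooth space $V$ and $d(x,z)=\frac12\|x-z\|^2$, identity (2.1) says that the duality mapping is additive. This implies the parallelogram law. The squared norm therefore fails in $L^2([0,1];V)$ whenever such a $V$ is not a Hilbert space, even if $\dim V=2$.

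**Example 4.2 (reweighted least squares).** Jin and Stals ask for efficient ways to solve the Bregman subproblems. A natural shortcut is to take one Newton step from $x_{n-1}$ and to base the next Bregman distance at the result.

Take $V=\mathbb R$, $p=r=2$ and a Hilbert space $\mathcal Y$. Let $f\in C^2(\mathbb R)$, with $f''$ bounded between two positive constants. The shortcut is then (1.3) with

$$d(x,z)=\tfrac12f''(z)(x-z)^2,$$

and each step costs one linear solve. Conditions (D1)–(D3) hold, but

$$b(x,z)+b(z,x)=\big(f''(z)-f''(x)\big)(x-z).$$

The shortcut therefore fails whenever $f''$ is not constant. The exact Bregman iteration for the same $f$ converges, by lemma 3.1.

**Example 4.3 (symmetric penalties).** Suppose that $d$ is symmetric and is the Bregman distance of $f$. Then $d(x,z)-f(x)-f(z)$ is symmetric and affine in $x$, hence also affine in $z$. Subtracting its value at $x=0$ shows that $f'$ is affine. Consequently, under (D1) and (D2), every symmetric integrand fails unless it is a quadratic form in $x-z$.

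**Example 4.4 (small perturbations of the classical method).** Take $V=\mathbb R$ and $p=2$. Let $\chi\in C_c^\infty(\mathbb R^2)$ be nonzero and supported in $\{x>z+1\}$. For small $\varepsilon>0$, the function

$$d(x,z)=\tfrac12(x-z)^2+\varepsilon\chi(x,z)$$

satisfies (D1)–(D3). It agrees with the classical integrand when $|x-z|\le1$ and outside a compact set. Yet for $x>z$ we have $b(x,z)+b(z,x)=\varepsilon\,\partial_1\chi(x,z)$, which is nonzero somewhere. The penalty fails however small $\varepsilon$ is.

## 5. Conclusion and questions

For integral penalties satisfying (D1)–(D3), nonstationary iterated Tikhonov regularization converges for all linear problems exactly when the integrand is a Bregman distance. Necessity already follows from exact data, injective compact operators into a Hilbert space, and any one geometric parameter sequence. Within this class, no other method of proof can remove the Bregman structure from the theorem of Jin and Stals.

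The argument leaves the following points open.

(a) The initial guess in theorem 3.4 can be arbitrarily small, and it can be zero for translation invariant penalties. Can one always take $x_0=0$?

(b) Stationarity ties the construction to geometric parameters. Which penalties converge for all problems when $\alpha_n$ is constant or slowly varying?

(c) Lemma 3.2 uses the freedom to place the solution far away in any direction. For penalties that are finite only on a cone, the framework of [1] contains examples that are not Bregman distances. Is the auxiliary function of [1] necessary for convergence there?

(d) Our operator is built from the penalty. For a fixed operator, such as integration or a convolution, which other penalties give a convergent method?
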